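# A Permutation-based Model for Ideal Points: Optimal Ranking with Unknown Item Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordering voters or survey respondents from their answers is complicated by the absence of a key: a "yes" may point toward either end of the scale. We study a nonparametric model in which the mean response to each of $d$ items is monotone, in an unknown direction, along an unknown ordering of $n$ individuals. With $\lambda\le1$ responses per entry on average, we show that the minimax risk of ranking is, up to logarithmic factors,
$$\min\Big\{nd,\ \frac{n^{2/3}\sqrt d}{\lambda^{5/6}}+\frac{\sqrt{nd}}{\lambda}+\frac n\lambda\Big\},$$
and that a polynomial-time estimator attains it. Ignorance of the directions therefore costs at most logarithmic factors when each item receives at least one response on average, and can cost a polynomial factor otherwise. The estimator builds on the windowing and inner-product ordering that Shah, Balakrishnan and Wainwright developed for crowd labeling. Its main new component is a spectral step whose output is certified to agree with the unknown ordering.

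## 1 Introduction

Placing individuals on a one-dimensional scale is a basic task in political science and psychometrics. Legislators are ordered from left to right by their votes, and respondents by their agreement with a list of statements. An individual's position is called an *ideal point*. The responses are noisy and often missing. Moreover, the items do not come with a key: a "yes" may signal the left on one bill and the right on the next.

The standard methods posit a parametric response curve for each item [1, 13]. Nonparametric alternatives [12, 15] assume little more than that the curves are monotone. To our knowledge, the best achievable accuracy under monotonicity alone has not been determined, with or without constraints on computation. The answer is known when all curves *increase*, by a theorem of Pilliat, Carpentier and Verzelen [11]. Their algorithm compares individuals through nonnegative weighted sums of responses, and such comparisons are invalid when the directions are unknown.

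We approach the problem through the permutation-based theory of crowd labeling of Shah, Balakrishnan and Wainwright [14]. Individuals play the role of workers, and the direction of an item plays the role of its hidden binary label. Their central observation is that one need not estimate the response probabilities. It suffices to order the workers roughly by inner products, and then take an unweighted vote over a suitable window of that order. A question that no window can decide carries little signal, and so should count for little. We apply this principle around every position in the ranking, at every scale.

The contributions of this paper are as follows.

- We determine the minimax risk of ranking with unknown directions, up to logarithmic factors, for all $n\ge4$, all $d$ and all sampling rates $\lambda\le1$.
- We attain this risk in polynomial time, assuming only that the responses have bounded second moments. The estimator also leads to optimal estimation of the response curves.
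- We identify the sparse regime in which unknown directions make ranking strictly harder, and quantify the price.

Section 2 formulates the model and reviews earlier work. Section 3 states the results and describes the estimator. Section 4 contains the proofs, which are self-contained, and Section 5 lists open questions.

## 2 Background and model formulation

### 2.1 Observation model

There are $n$ individuals and $d$ items. An unknown matrix $M\in[0,1]^{n\times d}$ contains the mean responses. We write $M_i$ for its $i$th row, $M^j$ for its $j$th column, $M_Q$ for its restriction to a set $Q$ of columns, and $M_{N,Q}$ for the further restriction to a set $N$ of rows. Unmarked norms are Euclidean.

A *ranking* is a bijection $\pi:[n]\to[n]$, where $\pi(t)$ is the row in position $t$. The class $\mathbb C_{\rm Ideal}$ consists of the matrices for which there exist a ranking $\pi^*$ and directions $x^*\in\{-1,1\}^d$ such that
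$$t\mapsto x_j^*\,M_{\pi^*(t),j}\quad\text{is nondecreasing for every }j\in[d].\tag{1}$$
Both $\pi^*$ and $x^*$ are unknown. The *isotonic model* is the special case $x^*=(1,\dots,1)$. We call a vector *monotone* if it is either nondecreasing or nonincreasing along $\pi^*$.

We use the Poisson sampling scheme of [7, 10, 11]. Independently for each pair $(i,j)$, we observe a $\mathrm{Poisson}(\lambda)$ number of i.i.d. responses with mean $M_{ij}$ and second moment at most $2$. This covers binary votes, as well as additive noise of variance at most one.

### 2.2 Evaluating estimators

Reversing $\pi^*$ and negating $x^*$ preserves (1), so a ranking can be recovered only up to reversal. Writing $\pi^*_{\rm rev}$ for the reversed ranking, we use the loss
$$\mathcal L_M(\widehat\pi)=\min_{\pi\in\{\pi^*,\,\pi^*_{\rm rev}\}}\ \sum_{t=1}^n\big\|M_{\widehat\pi(t)}-M_{\pi(t)}\big\|^2.\tag{2}$$
Apart from the reversal, this is the loss of [5, 10, 11]. Like the difficulty-weighted loss of [14], it charges a mistake according to the signal available for avoiding it. It never exceeds $nd$.

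**Regime of interest.** Throughout, $\lambda$ is known and
$$n\ge4,\qquad d\ge1,\qquad 0<\lambda\le1.\tag{R}$$

### 2.3 Related work

Monotone response curves go back at least to Mokken [8]. Poole [12] orders legislators by minimizing classification errors. Tahk [15] gives a consistent nonparametric estimator of the ordering, based on how the disagreements of one pair of legislators line up with those of another pair. Identity (7) below is a linear form of that observation. These works do not give minimax rates.

Flammarion, Mao and Rigollet [2] study permuted matrices with unimodal columns, a class that contains $\mathbb C_{\rm Ideal}$. Their optimal matrix estimator is not efficient, and their efficient estimator requires increasing columns. The isotonic model is also the setting of the spectral analysis in [6]. Following progress in [7, 5, 10], Pilliat, Carpentier and Verzelen [11, Theorems 2.1 and 2.2] showed that for sub-Gaussian noise and $1/d\le\lambda\le1$, the minimax risk of ranking in the isotonic model is, up to logarithmic factors,
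$$\rho_{\rm iso}=\min\Big\{\frac{n^{2/3}\sqrt d}{\lambda^{5/6}},\ n\sqrt{\frac d\lambda}\Big\}+\frac n\lambda,\tag{3}$$
and that it is attainable in polynomial time.

Unknown column signs appear in crowd labeling [14]. Pilliat [9] gives an optimal polynomial-time method for recovering the labels. He also shows that, in the main regimes, ranking the workers is no harder than with known labels. In those permutation-based models, no worker is worse than a coin toss. Each column therefore lies on one side of a known level, and that side reveals its direction. Model (1) has no such level. A bill may pass or fail by any margin whichever side favors it, so its total vote says nothing about its direction.

We borrow several tools. Windowing, ordering by inner products and the window inequality behind Lemma 4 come from [14]. Restricting a local spectral computation to columns that vary nearby is due to Liu and Moitra [5] and to [10, 11]. Nested neighborhoods with decreasing thresholds, and the decrease of their energy, are used in [11]. Hütter et al. [4] discuss the monotonicity of leading eigenvectors of Gram matrices like ours, and sort Monge matrices from a farthest pair of rows. Power iteration with fresh samples is standard; see [3]. The new steps are the certified spectral routine of Proposition 2 and its combination with windows in a way that never requires the direction of any item.

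## 3 Main results

We set $\ell=\lceil\log_2(nd)\rceil$, so that $\ell\ge2$. The symbols $c_U,c_L,C,C_1,C_2$ denote positive universal constants, and $\lesssim$ hides such a constant.

### 3.1 Minimax risk for ranking with unknown directions

Define
$$\rho=\min\Big\{nd,\ \frac{n^{2/3}\sqrt d}{\lambda^{5/6}}+\frac{\sqrt{nd}}{\lambda}+\frac n\lambda\Big\}.\tag{4}$$
The following result holds throughout the regime (R).

**Theorem 1.** *(a) The estimator $\widehat\pi$ of Section 3.4 runs in polynomial time. For every $M\in\mathbb C_{\rm Ideal}$, it satisfies*
$$\mathcal L_M(\widehat\pi)\le c_U\,\ell^{15}\rho\tag{5a}$$
*with probability at least $1-(nd)^{-2}$, and also in expectation.*

*(b) Conversely, with binary responses, every estimator $\widehat\pi$ satisfies*
$$\sup_{M\in\mathbb C_{\rm Ideal}}\mathbb E\,\mathcal L_M(\widehat\pi)\ge c_L\,\rho.\tag{5b}$$

The two parts are proved in Sections 4.1 and 4.2.

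When $\lambda\ge1/\min\{n,d\}$, the rates (3) and (4) agree, so the key is worth at most a polylogarithmic factor. For instance, both are of order $n^{7/6}$ when $n=d$ and $\lambda=1$. When $(nd)^{-1/2}\le\lambda<1/n$, the rate (4) is larger by a factor of order $(n\lambda)^{-1/2}$. When $1/d\ll\lambda\le(nd)^{-1/2}$, the trivial order $nd$ cannot be improved, even though $\rho_{\rm iso}\ll nd$.

One might try to recover the directions first and add their error to that of the ranking. However, the weighted error of label recovery is of order at least $d/\lambda$ already in crowd labeling [14, Theorem 1(b)]. At $\lambda=1$, this exceeds $\rho$ once $d\gg n^{4/3}$. Our estimator therefore also uses items whose directions cannot be determined.

The ranking yields an estimate of the response curves.

**Corollary 1.** *There is a polynomial-time estimator $\widehat M$ such that, for every $M\in\mathbb C_{\rm Ideal}$, with probability at least $1-(nd)^{-2}$,*
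$$\|\widehat M-M\|_F^2\le c_U\,\ell^{15}\Big(\frac{n^{1/3}d}{\lambda^{2/3}}+\frac n\lambda\Big).\tag{6}$$

The proof is in Section 4.3. For $\lambda\ge1/\min\{n,d\}$, this bound matches, up to logarithmic factors, the minimax rate of the smaller isotonic model [11, Proposition 2.3].

### 3.2 Scores: When part of the ordering is known

Call $w\in\mathbb R^n$ a *contrast* if $w$ or $-w$ is a nonnegative combination of vectors $e_a-e_b$ in which $a$ comes after $b$ in $\pi^*$. For a contrast, the numbers $x_j^*\langle M^j,w\rangle$ are all nonnegative or all nonpositive. Consequently, for every set $Q$ of columns,
$$M_QM_Q^Tw=\sum_{j\in Q}\langle M^j,w\rangle M^j\quad\text{is monotone.}\tag{7}$$
Here each item is weighted by a vote on its direction, so an undecided item receives little weight. In this way, known comparisons produce new ones.

**Sample splitting.** Assign each response uniformly at random to one of $K$ batches, where $K\lesssim\ell^5$ is the number of batches consumed below. For a given batch, let $Y_{ij}$ be $K/\lambda$ times the sum of its responses at $(i,j)$. By Poisson splitting, the $K$ resulting matrices are independent and have independent entries, with
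$$\mathbb E Y=M,\qquad \operatorname{Var}(Y_{ij})\le\sigma^2:=2K/\lambda.\tag{8}$$
Note that $\sigma\ge1$. The symbols $Y,Y'$ always denote distinct batches.

To *estimate* a number by an unbiased statistic, we compute the statistic on $C_2\ell$ disjoint groups of unused batches and take the median. Vectors and matrices are estimated entrywise. Estimates computed in parallel share their batches.

Let $\mathcal A$ be the event that every estimate is within two standard deviations of its target. The standard deviation is that of a single copy of the statistic, conditional on all earlier steps. By the inequalities of Chebyshev and Hoeffding, each estimate fails with conditional probability at most $e^{-C_2\ell/8}$. We compute polynomially many estimates, so $\mathbb P(\mathcal A)\ge1-(nd)^{-2}$ when $C_2$ is large enough.

For a unit vector $w$ and a nonempty set $Q$, the routine $\mathrm{Score}(w,Q)$ has two steps.

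- **Step 1.** Estimate $z=M_QM_Q^Tw$ by $Y_Q(Y'_Q)^Tw$, and $A=\|M_Q^Tw\|^2$ by $w^TY_Q(Y'_Q)^Tw$. Call the results $\widehat z$ and $\widehat A$.
- **Step 2.** Return the *score* $\widehat s=\widehat z\big/\big(5\sigma(\widehat A+6\sigma^2|Q|)^{1/2}\big)$.

**Proposition 1.** *On $\mathcal A$, if $w$ is a contrast, there is a monotone vector $s$ such that $\|\widehat s-s\|_\infty\le1$ and*
$$|z_i-z_k|\le17\sigma\sqrt{\sigma^2|Q|+A}\;|s_i-s_k|\qquad\text{for all }i,k\in[n].\tag{9}$$

The proof is in Section 4.4.

### 3.3 Certified ordering based on inner products

Within a set $N$ of rows that have not yet been separated, we must find a useful contrast from scratch. Let $p=|N|$, let $H=I-\mathbf 1\mathbf 1^T/p$, and define
$$G=HM_{N,Q}M_{N,Q}^TH,\qquad \mathcal E(N,Q)=\operatorname{tr}G=\min_{\mu\in\mathbb R^Q}\sum_{i\in N}\|M_{i,Q}-\mu\|^2.\tag{10}$$
We call $\mathcal E(N,Q)$ the *energy*. It is nondecreasing in $N$ and additive over columns.

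An approximate leading eigenvector of $G$ is not enough. It can misplace a few extreme rows, and then give the wrong sign to every item that singles out those rows. We use instead the fact that $e_a-e_b$ is a contrast for *every* pair $a,b$. Power iteration started from such a vector stays exactly monotone, whether or not $G$ has a spectral gap.

Set $\theta=\sigma^2(p+\sqrt{p|Q|})$. The routine $\mathrm{Certify}(N,Q)$ has three steps.

- **Step 1 (test).** Estimate $\mathcal E(N,Q)$ by $\operatorname{tr}\widetilde G$, where $\widetilde G=HY_{N,Q}(Y'_{N,Q})^TH$. If the result is below $C_1\ell^2\theta$, return nothing.
- **Step 2 (amplify).** Estimate $G^\ell$ by a product of $\ell$ independent copies of $\widetilde G$, and call the result $\widehat P$. Let $\widehat y$ be a vector of largest norm among $\widehat P(e_a-e_b)$, $a,b\in N$.
- **Step 3 (keep safe comparisons).** With $\kappa=\|\widehat y\|/(100\sqrt p)$, form
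$$\widetilde w=\frac1p\sum_{i,k\in N:\ \widehat y_i-\widehat y_k>2\kappa}(\widehat y_i-\widehat y_k)(e_i-e_k).\tag{11}$$
Return $w=\widetilde w/\|\widetilde w\|$, extended by zero outside $N$.

**Proposition 2.** *If $C_1$ is large enough, the following holds on $\mathcal A$. Any vector $w$ returned by $\mathrm{Certify}(N,Q)$ is a contrast and satisfies*
$$\|M_Q^Tw\|^2\ge\mathcal E(N,Q)/(9\ell).$$
*Moreover, a vector is returned whenever $\mathcal E(N,Q)\ge3C_1\ell^2\theta$.*

The proof is in Section 4.5.

### 3.4 The ranking estimator

The estimator maintains a growing list of scores. A score is *informative* if its largest and smallest entries differ by more than $6$. The first informative score, $\widehat s^{\,0}$, serves as a reference. For each later informative score $\widehat s$, find rows $a,b$ with
$$\widehat s^{\,0}_a-\widehat s^{\,0}_b>2\quad\text{and}\quad|\widehat s_a-\widehat s_b|>2,$$
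and negate $\widehat s$ if $\widehat s_a<\widehat s_b$.

Write $i\succ k$ if some informative score has $\widehat s_i-\widehat s_k>2$. The *current ranking* $\pi$ is any ranking that places $i$ after $k$ whenever $i\succ k$. Initially it is arbitrary.

The estimator runs for $\ell$ *phases*, each consisting of $R=18\ell^2$ *rounds*. Below, $m$ ranges over $\{1,2,4,\dots,2^\ell\}$, and calls with an empty column set are skipped. A round proceeds as follows.

- **Step 1 (windowing; only in the first round of a phase).** Say that $m$ *fits* at position $c\in[n]$ if $2m<\min\{c,n+1-c\}$. In that case, define the unit vector
$$w_{c,m}=\frac1{\sqrt{2m}}\sum_{t=m+1}^{2m}\big(e_{\pi(c+t)}-e_{\pi(c-t)}\big),\tag{12}$$
which compares an upper and a lower window of $m$ rows. Estimate $M^Tw_{c,m}$ by $Y^Tw_{c,m}$. Let $Q_{c,m}$ be the set of columns whose estimate is at least $3\sigma$ in absolute value. If $m$ does not fit, set $Q_{c,m}=[d]$. Then add $\mathrm{Score}(w_{c,m},Q_{c,2m}\setminus Q_{c,m})$ to the list for each fitting pair $(c,m)$ such that $a\succ b$ for all $a$ in the upper window and all $b$ in the lower window.
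- **Step 2 (ordering by inner products).** For every interval $J\subseteq[n]$ and every set $Q=Q_{c,m}$ of the present phase, run $\mathrm{Certify}(\pi(J),Q)$. If it returns $w$, add $\mathrm{Score}(w,Q)$ to the list.
- **Step 3 (update).** Recompute $\succ$ and $\pi$.

The output $\widehat\pi$ is the final ranking. If an instruction cannot be carried out, we output an arbitrary ranking; this does not happen on $\mathcal A$.

The calls within each step run in parallel. Each of the $18\ell^3$ rounds thus consumes $O(\ell^2)$ batches and makes $O(n^3\ell)$ calls. Hence $K\lesssim\ell^5$, and the running time is polynomial.

**Remark 1 (Fully observed Gaussian data).** The upper bounds use only independent batches satisfying (8). They therefore also hold, with $\lambda=1$, for a single matrix $X=M+Z$ with i.i.d. standard Gaussian noise. Indeed, draw independent copies $Z_1,\dots,Z_K$ of $Z$, with average $\bar Z$. The matrices $X+\sqrt K(Z_b-\bar Z)$ are then independent, with entrywise variance $K$.

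## 4 Proofs

### 4.1 Proof of Theorem 1(a): Minimax upper bound

We argue deterministically on $\mathcal A$. The bound in expectation then follows because $\mathcal L_M\le nd$ and $\rho\ge1$.

Let $\succ_r$ and $\pi_r$ be the relation and the ranking after $r$ rounds. Define the pseudometric
$$D_r(i,k)=\max|s_i-s_k|,$$
where $s$ ranges over the monotone vectors that Proposition 1 associates with all scores, informative or not, from the first $r$ rounds. An empty maximum is zero. The first lemma shows that this definition is legitimate.

**Lemma 1.** *Every score is computed from a contrast. After reversing $\pi^*$ if necessary, and relabeling the rows so that $\pi^*$ is the identity, the following hold for all $r$:*

- *(P1) If $i\succ_rk$, then $i>k$.*
- *(P2) If $i>k$ and $D_r(i,k)>8$, then $i\succ_rk$.*
- *(P3) $D_r(\pi_r(t),t)\le8$ for every $t\in[n]$.*

See Section 4.1.1 for the proof. We adopt this labeling for the rest of Section 4.1. The distances $D_r$ are nondecreasing in $r$. By monotonicity, $D_r(i',k')\le D_r(i,k)$ whenever $i'$ and $k'$ lie between $i$ and $k$. In particular, the balls $B_r(c,h)=\{i:D_r(i,c)\le h\}$ are intervals.

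For $0\le r\le\ell R$, set $h_r=16(\ell R-r)$, so that $h_0\lesssim\ell^3$. Define
$$I_r(c)=B_r(c,h_r),\qquad N_r(c)=\pi_r(I_r(c)),\qquad U_r(c)=B_r(c,h_r+8).$$
Property (P3) and the triangle inequality give, for $r<\ell R$,
$$U_{r+1}(c)\subseteq B_r(c,h_r-8)\subseteq N_r(c)\subseteq U_r(c).\tag{13}$$

The intervals $I_r(c)$ shrink with $r$, and their sizes lie between $1$ and $2^\ell$. Hence for every $c$ there is a phase, running from time $r_0$ to time $r_1=r_0+R$, in which $|I_{r_1}(c)|\ge|I_{r_0}(c)|/2$. Fix one such phase, and let $p$ be the power of two with $p/2<|I_{r_0}(c)|\le p$. We call $(r_0,p)$ the *type* of $c$. There are at most $\ell(\ell+1)$ types.

Abbreviate $I(c)=I_{r_1}(c)$ and $U(c)=U_{r_1}(c)$. Then
$$p/4<|I(c)|\le|U(c)|\le|N_{r_0}(c)|\le p.$$
Let $m_c$ be the smallest power of two $m\ge p$ that does not fit at $c$. Using the column sets of the chosen phase, put
$$\Gamma(c)=p\Big(1+\sum_{p\le m\le m_c}\sqrt{|Q_{c,m}|/m}\Big).$$

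**Lemma 2.** *For every $c\in[n]$, we have $\mathcal E(U(c),[d])\lesssim\ell^7\sigma^2\,\Gamma(c)$.*

**Lemma 3.** *Let $\mathcal C$ be a set of positions of the same type, such that each point of $[n]$ lies in at most two of the intervals $I(c)$, $c\in\mathcal C$. Then*
$$\sum_{c\in\mathcal C}\Gamma(c)\lesssim n+\sqrt{nd}+\ell\sqrt{nd}\,(n/\sigma^2)^{1/6}.$$

These lemmas are proved in Sections 4.1.2 and 4.1.3.

Fix a type. From the intervals $I(c)$ of that type, choose a minimal subfamily with the same union, and let $\mathcal C$ be its set of centers. This subfamily covers every position of that type. By minimality, it covers no point more than twice.

If $t\in I(c)$, then $t\in U(c)$. Also, (P3) at the final time gives $D_{r_1}(\widehat\pi(t),t)\le8$, so $\widehat\pi(t)\in U(c)$. Writing $\mu$ for the average row over $U(c)$, we obtain
$$\sum_{t\in I(c)}\|M_{\widehat\pi(t)}-M_t\|^2\le2\sum_{t\in I(c)}\big(\|M_{\widehat\pi(t)}-\mu\|^2+\|M_t-\mu\|^2\big)\le4\,\mathcal E(U(c),[d]).$$
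Now sum over $c\in\mathcal C$ and over types, and apply Lemmas 2 and 3. This gives
$$\mathcal L_M(\widehat\pi)\lesssim\ell^{10}\big(\sigma^2n+\sigma^2\sqrt{nd}+\sigma^{5/3}n^{2/3}\sqrt d\big).$$
Since $\sigma^2\lesssim\ell^5/\lambda$ and $\mathcal L_M\le nd$, the bound (5a) follows.

#### 4.1.1 Proof of Lemma 1

We use induction on the rounds. A window vector passed to Score is a contrast, by (P1) for the preceding round. The outputs of Certify are contrasts by Proposition 2. Thus Proposition 1 applies to every new score.

If $\widehat s$ is informative, its monotone vector $s$ has range greater than $4$. This range is attained at the two extreme rows, so $|\widehat s_n-\widehat s_1|>2$. Orient $\pi^*$ so that the monotone vector of the reference score is nondecreasing. The pair $(a,b)=(n,1)$ then meets the requirement in Section 3.4, so a suitable pair always exists.

Any suitable pair has $a>b$, and $s_a-s_b$ is nonzero with the sign of $\widehat s_a-\widehat s_b$. Hence, negating $s$ whenever $\widehat s$ is negated, all informative scores have nondecreasing $s$. This proves (P1), and shows that $\pi_r$ exists.

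If $i>k$ and $D_r(i,k)>8$, then some score has $|\widehat s_i-\widehat s_k|>6$. That score is informative and correctly oriented, which proves (P2).

For (P3), suppose that $i=\pi_r(t)>t$; the other case is symmetric. The rows $1,\dots,t$ cannot all occupy the first $t-1$ positions, so some row $k\le t$ is placed after $i$. Then $i\succ_rk$ fails, and (P2) gives $D_r(i,t)\le D_r(i,k)\le8$.

#### 4.1.2 Proof of Lemma 2

We drop the argument $c$ from $U$, $U_r$ and $N_r$. Since $Q_{c,m_c}=[d]$, every column belongs to $Q_{c,p}$ or to some set $Q_{c,2m}\setminus Q_{c,m}$ with $p\le m<m_c$. We treat the two kinds of sets in turn. Whenever $m$ fits at $c$, the window estimates have error at most $2\sigma$, and so
$$|\langle M^j,w_{c,m}\rangle|\ge\sigma\ \text{ for }j\in Q_{c,m},\qquad|\langle M^j,w_{c,m}\rangle|\le5\sigma\ \text{ for }j\notin Q_{c,m}.\tag{14}$$

**Case 1: $Q=Q_{c,2m}\setminus Q_{c,m}$ with $p\le m<m_c$.** Consider a row $a=\pi_{r_0}(t)$ of the upper window. Since $t>c+m$ and $|I_{r_0}(c)|\le m$, we have $D_{r_0}(t,c)>h_{r_0}\ge16$. By (P3), it follows that $D_{r_0}(a,c)>h_{r_0}-8$. Moreover $a>c$, since otherwise $D_{r_0}(t,c)\le D_{r_0}(t,a)\le8$.

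Thus $a$ lies above the interval $B_{r_0}(c,h_{r_0}-8)$, which contains $U$ by (13). Likewise, every row $b$ of the lower window lies below it. In particular, $D_{r_0}(a,b)>8$. By (P2), the estimator therefore computes $\mathrm{Score}(w_{c,m},Q)$ in this phase.

The windows lie on opposite sides of $U$. Hence for every $i\in U$ and every column $j$,
$$x_j^*\langle M^j,w_{c,m}\rangle\ge\sqrt{m/2}\;|M_{ij}-M_{cj}|.$$
For $z=M_QM_Q^Tw_{c,m}$, all terms in the sum defining $z_i-z_c$ have the same sign. Consequently,
$$\sqrt{m/2}\;\|M_{i,Q}-M_{c,Q}\|^2\le|z_i-z_c|.$$
By (14), we have $A\le25\sigma^2|Q|$. Since $D_{r_1}(i,c)\le h_0$, inequality (9) yields $|z_i-z_c|\lesssim h_0\sigma^2\sqrt{|Q|}$. Summing over the at most $p$ rows of $U$ gives
$$\mathcal E(U,Q)\lesssim\ell^3\sigma^2p\sqrt{|Q_{c,2m}|/(2m)}.\tag{15}$$

**Case 2: $Q=Q_{c,p}$.** Let $\theta=\sigma^2(p+\sqrt{p|Q|})$, and let $r_0\le r<r_1$. We claim that, for a large enough constant $C$,
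$$\mathcal E(N_r,Q)\ge C\ell h_0^2\theta\quad\Longrightarrow\quad\mathcal E(U_{r+1},Q)\le\Big(1-\frac1{18\ell}\Big)\mathcal E(U_r,Q).\tag{16}$$

Round $r+1$ calls $\mathrm{Certify}(N_r,Q)$, because $I_r(c)$ is an interval. As $|N_r|\le p$, the hypothesis of (16) and Proposition 2 show that it returns a contrast $w$ with
$$A=\|M_Q^Tw\|^2\ge\mathcal E(N_r,Q)/(9\ell)\ge1200h_0^2\theta.$$
Let $u=M_Q^Tw/\sqrt A$, a unit vector, so that $M_Qu=z/\sqrt A$. Split the energy into its component along $u$ and its component orthogonal to $u$. The orthogonal component cannot increase when $N_r$ is replaced by its subset $U_{r+1}$.

Since $w$ is a centered unit vector supported on $N_r$, the component of $N_r$ along $u$ is
$$\|HM_{N_r,Q}u\|^2\ge(w^TM_Qu)^2=A.$$
On the other hand, $D_{r+1}(i,c)\le h_0$ for $i\in U_{r+1}$. By (9), the component of $U_{r+1}$ along $u$ is at most
$$\sum_{i\in U_{r+1}}\frac{(z_i-z_c)^2}{A}\le289h_0^2\,\frac{p\sigma^2(\sigma^2|Q|+A)}{A}\le289h_0^2\Big(\frac{\theta^2}A+\theta\Big)\le\frac A2.$$
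Thus $\mathcal E(U_{r+1},Q)\le\mathcal E(N_r,Q)-A/2$. Together with $N_r\subseteq U_r$, this proves (16).

If the hypothesis of (16) holds in all $18\ell^2$ rounds of the phase, then $\mathcal E(U,Q)\le e^{-\ell}nd\le1$. If it fails at some time $r$, we use $U\subseteq N_r$. In either case,
$$\mathcal E(U,Q)\le C\ell h_0^2\theta\lesssim\ell^7\sigma^2p\big(1+\sqrt{|Q_{c,p}|/p}\big).$$
Adding the bounds (15) completes the proof.

#### 4.1.3 Proof of Lemma 3

Each interval $I(c)$ contains $c$ and has between $p/4$ and $p$ points, and these intervals overlap at most twofold. Hence $|\mathcal C|\le8n/p$, so the leading terms $p$ in $\Gamma(c)$ sum to at most $8n$. For the same reason, when $m\ge p$, any $5m$ consecutive integers include $O(m/p)$ centers.

**The scale $m_c$.** We have $m_c\ge p$ and $2m_c\ge\min\{c,n+1-c\}$. Therefore $\min\{t,n+1-t\}\le3m_c$ for every $t\in I(c)$. It follows that
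$$\sum_{c\in\mathcal C}p\sqrt{d/m_c}\lesssim\sum_{t=1}^n\sqrt{\frac d{\min\{t,n+1-t\}}}\lesssim\sqrt{nd}.$$

**Scales that fit.** Fix $m\ge p$, and let $\mathcal C_m\subseteq\mathcal C$ be the set of centers at which $m$ fits. For $c\in\mathcal C_m$, let $Z_c$ be the smallest interval containing the rows of both windows. By (14), each column in $Q_{c,m}$ varies by at least $\sigma/\sqrt m$ over $Z_c$. Hence
$$|Q_{c,m}|\le\frac{\sqrt m}\sigma\sum_{k:\ k,k+1\in Z_c}\|M_{k+1}-M_k\|_1.\tag{17}$$

We claim that each $k$ belongs to $O(m/p)$ of the intervals $Z_c$. Let $B=B_{r_0}(k,8)$. If $k\in Z_c$, then $B$ meets $[c-2m,c+2m]$. This is clear when $k$ itself lies in that range. If $k>c+2m$, then $t<k\le\pi_{r_0}(t)$ for some window position $t$, and (P3) gives $t\in B$. The case $k<c-2m$ is symmetric.

If $B$ contains no center from $\mathcal C$, the relevant centers therefore lie in two intervals of $2m$ integers. If $B$ contains a center $c'$, then $B\subseteq B_{r_0}(c',16)\subseteq I_{r_0}(c')$. In that case $|B|\le p\le m$, and the relevant centers lie among $5m$ consecutive integers. The claim follows.

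The columns are monotone with values in $[0,1]$, so $\sum_k\|M_{k+1}-M_k\|_1\le d$. Summing (17), and also using $|Q_{c,m}|\le d$, gives
$$\sum_{c\in\mathcal C_m}|Q_{c,m}|\lesssim\frac dp\min\Big\{n,\frac{m^{3/2}}\sigma\Big\}.$$
By the Cauchy–Schwarz inequality and the bound $\min\{a,b\}\le a^{1/3}b^{2/3}$,
$$\sum_{c\in\mathcal C_m}p\sqrt{\frac{|Q_{c,m}|}m}\lesssim\sqrt{nd\,\min\Big\{\frac nm,\frac{\sqrt m}\sigma\Big\}}\le\sqrt{nd}\,\Big(\frac n{\sigma^2}\Big)^{1/6}.$$
There are at most $\ell+1$ values of $m$, which completes the proof.

### 4.2 Proof of Theorem 1(b): Minimax lower bound

We use one family of priors for all three terms of (4). The first and third cases below are analogues, for binary responses and loss (2), of the lower bound in [11]. The second exploits the unknown directions.

Form $T$ blocks of $m$ rows, where $m\ge4$ is even and $n/2\le Tm\le n$. Group the rows of each block into pairs, giving $n_0=Tm/2\ge2$ pairs in all. The rows of pair $a$ receive the signs $\tau_a$ and $-\tau_a$, with $\tau$ uniform on $\{-1,1\}^{n_0}$. Write $u_i$ for the sign of row $i$. Any leftover rows join block $1$ with $u_i=0$.

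Let $\xi_{bj}\in\{-1,0,1\}$ be i.i.d. and independent of $\tau$, and let $0<\varepsilon\le1/(16T)$. For row $i$ in block $b$, set
$$M_{ij}=\mu_b+\varepsilon u_i\xi_{bj},\qquad\mu_b=\tfrac14+4\varepsilon b.$$
If $T=1$, or if $\xi\ge0$, then $M\in\mathbb C_{\rm Ideal}$, with the rows ordered lexicographically by their labels $(b,u_i)$. Rows with different labels are at squared distance at least $\varepsilon^2\min_b\|\xi_b\|^2$.

**Reduction to testing.** Let $\mathbb P_\tau$ be the law of the data given $\tau$. Suppose that:

- (i) $\mathrm{TV}(\mathbb P_\tau,\mathbb P_{\tau'})\le1/2$ whenever $\tau$ and $\tau'$ differ in one coordinate;
- (ii) $\min_b\|\xi_b\|^2\ge q$ with probability at least $15/16$.

We claim that every estimator then has Bayes risk
$$\mathbb E\,\mathcal L_M(\widehat\pi)\ge n\varepsilon^2q/128.\tag{18}$$

Let $\widehat\tau_a$ record the order in which $\widehat\pi$ places the rows of pair $a$. Let $e$ be the smaller of the Hamming distances from $\widehat\tau$ to $\tau$ and to $-\tau$. By (i), for $a\ne a'$ we have $\widehat\tau_a\widehat\tau_{a'}\ne\tau_a\tau_{a'}$ with probability at least $1/4$. The number of ordered pairs $(a,a')$ for which this happens is $2e(n_0-e)\le2en_0$. Hence $\mathbb E e\ge(n_0-1)/8\ge n_0/16$.

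For either orientation in (2), each wrongly ordered pair has a row in a position that belongs to a different label. On the event in (ii), the loss is thus at least $e\varepsilon^2q$. Since $e\le n_0/2$, the complement of that event contributes at most $n_0/32$ to $\mathbb Ee$. As $n_0\ge n/4$, this proves (18).

**Hellinger distances.** We write $\mathsf H^2=\int(\sqrt f-\sqrt g)^2$. This quantity is subadditive over products, and $\mathrm{TV}\le\mathsf H$. Flipping one coordinate of $\tau$ affects one block, whose columns are independent given $\tau$. So (i) holds if $d\,\mathsf H^2_{\rm col}\le1/4$, where $\mathsf H_{\rm col}$ is the distance for one column of that block.

The numbers of ones and zeros at entry $(i,j)$ are independent Poisson variables with means $\lambda M_{ij}$ and $\lambda(1-M_{ij})$. Take as reference the law with all means equal to $\mu_b$. The likelihood ratios of a single entry, shifted by $\delta$ and by $\delta'$, then have inner product $\exp\{\lambda\delta\delta'/(\mu_b(1-\mu_b))\}$. Set
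$$\beta=\frac{\lambda\varepsilon^2}{\mu_b(1-\mu_b)}\le6\lambda\varepsilon^2.$$
If $\mathbb P(\xi_{bj}=0)\ge1/2$, the likelihood ratios $F,F'$ of the column under $\tau,\tau'$ are both at least $1/2$. With $\zeta$ denoting a product of two independent copies of $\xi_{bj}$, we obtain
$$\mathsf H^2_{\rm col}\le\tfrac12\,\mathbb E_{\rm ref}(F-F')^2=\mathbb E\big[e^{m\beta\zeta}-e^{(m-4)\beta\zeta}\big].\tag{19}$$
Below, $c_0$ is a small universal constant.

**Case 1: the term $n/\lambda$.** Take $T=1$, $m=2\lfloor n/2\rfloor$, $\xi\equiv1$ and $\varepsilon^2=c_0\min\{1,1/(\lambda d)\}$. The squared Hellinger distance between Poisson laws with means $a,a'$ is at most $(\sqrt a-\sqrt{a'})^2$. This gives $\mathsf H^2_{\rm col}\le16\lambda\varepsilon^2$, so (i) holds. With $q=d$, inequality (18) gives a risk of order at least $\min\{nd,n/\lambda\}$.

**Case 2: the term $\sqrt{nd}/\lambda$.** By Case 1, we may assume that $d\ge16n$. Keep $T$ and $m$ as in Case 1. Let $\xi_{1j}$ equal $0$ with probability $1/2$, and each of $\pm1$ with probability $1/4$. Take $\varepsilon^2=c_0\min\{1,1/(\lambda\sqrt{nd})\}$. Then $m\beta\le1$, and (19) gives
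$$\mathsf H^2_{\rm col}\le\tfrac14\big(\cosh(m\beta)-\cosh((m-4)\beta)\big)\le2m\beta^2\le72c_0^2/d.$$
Thus (i) holds. Chebyshev's inequality gives (ii) with $q=d/4$, since $d\ge64$. The risk is of order at least $\min\{nd,\sqrt{nd}/\lambda\}$.

**Case 3: the term $n^{2/3}\sqrt d/\lambda^{5/6}$.** By Cases 2 and 1 respectively, we may assume that $n\lambda\ge128^3$ and $\sqrt{\lambda d}\ge(n\lambda)^{1/3}$. Take
$$T=\lfloor(n\lambda)^{1/3}\rfloor,\qquad m=2\Big\lfloor\frac n{2T}\Big\rfloor,\qquad\varepsilon=\frac1{16T},\qquad\alpha=\frac T{2\sqrt{\lambda d}}\le\frac12,$$
and let $\xi_{bj}\sim\mathrm{Bernoulli}(\alpha)$. Then $m\beta\le6n\lambda/(256T^3)\le1$, and (19) gives
$$d\,\mathsf H^2_{\rm col}\le12d\alpha^2\beta\le72/1024.$$
Thus (i) holds. Since $\alpha d\ge T^2/2$, Chebyshev's inequality and a union bound show that $\min_b\|\xi_b\|^2<\alpha d/2$ with probability at most $4T/(\alpha d)\le1/16$. By (18), the risk is of order at least
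$$n\varepsilon^2\alpha d\gtrsim\frac nT\sqrt{\frac d\lambda}\ge\frac{n^{2/3}\sqrt d}{\lambda^{5/6}}.$$
The three cases together prove (5b).

### 4.3 Proof of Corollary 1

Order the rows by $\widehat\pi$, and append zero rows until their number is the next power of two. Using fresh batches, estimate each coefficient of each column in the orthonormal Haar basis. We include these estimates in $\mathcal A$, so that each has error at most $2\sigma$. Set to zero the estimates of absolute value at most $4\sigma$. Then invert the transform, delete the added rows and undo the ordering.

A coefficient $v$ is now estimated with error at most $3\min\{|v|,2\sigma\}$. Let $v^*$ be the corresponding coefficient when the rows are ordered by the minimizer in (2). Since $\sum(v-v^*)^2=\mathcal L_M(\widehat\pi)$,
$$\|\widehat M-M\|_F^2\lesssim\mathcal L_M(\widehat\pi)+\sum\min\{(v^*)^2,\sigma^2\}.$$

A sorted and padded column has total variation at most $2$. It has at most $2n/m$ wavelet coefficients with support of length $m$, and their absolute values sum to at most $\sqrt m$. They contribute at most $\min\{2\sigma^2n/m,\sigma\sqrt m\}$. The sum over dyadic $m$ is $O(n^{1/3}\sigma^{4/3})$. So is the contribution of the constant basis vector, which is at most $\min\{n,\sigma^2\}$.

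It remains to bound $\rho$ by the rate in (6). If $n\lambda<1$, then $nd\le n^{1/3}d/\lambda^{2/3}$. Otherwise $\sqrt{nd}/\lambda\le n^{2/3}\sqrt d/\lambda^{5/6}$, and the latter is the geometric mean of the two terms in (6).

### 4.4 Proof of Proposition 1

For fixed $u,v\in\mathbb R^n$, independence across columns and batches gives
$$\operatorname{Var}\big(u^TY_Q(Y'_Q)^Tv\big)\le\sigma^4|Q|\,\|u\|^2\|v\|^2+\sigma^2\|u\|^2\|M_Q^Tv\|^2+\sigma^2\|v\|^2\|M_Q^Tu\|^2.\tag{20}$$
Let $S=\sigma^2|Q|+A$. Apply (20) with $v=w$ and with $u=e_i$ or $u=w$. Since $\|M_Q^Te_i\|^2\le|Q|$ and $\sigma\ge1$, each variance is at most $2\sigma^2S$. On $\mathcal A$, therefore,
$$\|\widehat z-z\|_\infty\le3\sigma\sqrt S,\qquad|\widehat A-A|\le3\sigma\sqrt S\le S/2+9\sigma^2/2.$$
The second bound implies $S/2\le\widehat A+6\sigma^2|Q|\le11S$. So the normalizer in Score lies between $3\sigma\sqrt S$ and $17\sigma\sqrt S$. Let $s$ be $z$ divided by this normalizer. It is monotone by (7), and both claims follow.

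### 4.5 Proof of Proposition 2

Let $\Lambda$ be the largest eigenvalue of $G$. We need two lemmas. The first is a two-sided form of the window inequality of [14, Lemma 4].

**Lemma 4.** *We have $\mathcal E(N,Q)\le3\ell\Lambda$.*

**Lemma 5.** *Let $G$ be a positive semidefinite $p\times p$ matrix with largest eigenvalue $1$, where $p\le2^\ell$, and let $\gamma=\max_i\|G^\ell e_i\|$. Let $W_1,\dots,W_\ell$ be independent mean-zero matrices such that $\mathbb E(u^TW_tv)^2\le\nu^2\|u\|^2\|v\|^2$ for all $u,v$. Then $\gamma^2\ge1/p$, and every entry of $(G+W_1)\cdots(G+W_\ell)$ has variance at most*
$$\frac{\gamma^2}p\big((1+2p\nu^2)^\ell-1\big).$$

They are proved in Sections 4.5.1 and 4.5.2. Write $\mathcal E=\mathcal E(N,Q)$.

**Step 1: The test.** The variance of $\operatorname{tr}\widetilde G$ is at most $\sigma^4p|Q|+2\sigma^2\mathcal E\le\theta^2+2\theta\mathcal E$. On $\mathcal A$, the estimate of $\mathcal E$ thus has error at most $\mathcal E/2+6\theta$. Hence the test is passed if $\mathcal E\ge3C_1\ell^2\theta$. Conversely, if it is passed, then $\mathcal E\ge C_1\ell^2\theta/2$, and Lemma 4 gives $\Lambda\ge C_1\ell\theta/6$. From now on, assume that the test is passed.

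**Step 2: Entrywise accuracy.** The remaining steps of the routine are invariant to scaling, so divide $G$ and $\widetilde G$ by $\Lambda$. By (20), Lemma 5 applies with $\nu^2=(\sigma^4|Q|+2\sigma^2\Lambda)/\Lambda^2$, and
$$p\nu^2\le\theta^2/\Lambda^2+2\theta/\Lambda\le18/(C_1\ell).$$
For large $C_1$, every entry of $\widehat P-G^\ell$ is therefore at most $\gamma/(400\sqrt p)$ in absolute value.

Since $G\mathbf 1=0$, the vector $G^\ell e_a$ is the average over $b$ of $G^\ell(e_a-e_b)$. Some pair thus has $\|G^\ell(e_a-e_b)\|\ge\gamma$. Let $v=e_a-e_b$ correspond to the pair selected by the routine, and let $y=G^\ell v$. Then $\|\widehat y\|\ge0.995\gamma$, and so
$$\|y\|\ge0.99\gamma,\qquad\|\widehat y-y\|_\infty\le\frac\gamma{200\sqrt p}\le\kappa.\tag{21}$$

**Step 3: The output is a contrast.** By (7), the matrix $G$ maps a contrast supported on $N$ to a centered vector that is monotone on $N$. Any such vector $f$ is itself a contrast, because
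$$f=\frac1p\sum_{i,k\in N:\ f_i>f_k}(f_i-f_k)(e_i-e_k).$$
As $v$ is a contrast, it follows that $y$ is centered and monotone. By (21), every pair in the sum (11) has $y_i>y_k$. Hence $\widetilde w$ is a contrast.

**Step 4: The output has large signal.** We have
$$\widetilde w_i=\frac1p\sum_{k\in N}(\widehat y_i-\widehat y_k)\,\mathbf 1\{|\widehat y_i-\widehat y_k|>2\kappa\},\qquad y_i=\frac1p\sum_{k\in N}(y_i-y_k).$$
Thus $\|\widetilde w-y\|_\infty\le4\kappa$, which gives $\|\widetilde w-y\|\le\|\widehat y\|/25\le\|y\|/24$.

The sequence $\phi(t)=v^TG^tv$ is log-convex. It satisfies $\phi(0)=2$ and $\phi(2\ell)=\|y\|^2\ge1/(2p)$. Since $4p\le4^\ell$,
$$\frac{y^TGy}{\|y\|^2}=\frac{\phi(2\ell+1)}{\phi(2\ell)}\ge\Big(\frac{\phi(2\ell)}{\phi(0)}\Big)^{1/(2\ell)}\ge\frac12.$$
Consequently,
$$\frac{\|G^{1/2}\widetilde w\|}{\|\widetilde w\|}\ge\frac{1/\sqrt2-1/24}{1+1/24}\ge\frac1{\sqrt3}.$$
Undoing the scaling and using Lemma 4, we conclude that $\|M_Q^Tw\|^2\ge\Lambda/3\ge\mathcal E/(9\ell)$.

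#### 4.5.1 Proof of Lemma 4

For each power of two $k\le p$, take the normalized indicator vectors of the first $k$ and of the last $k$ rows of $N$ in the order $\pi^*$. This gives a list $\mathcal W$ of at most $2(\ell+1)\le3\ell$ unit vectors.

Let $f$ be a column of $HM_{N,Q}$, and let $f_{(1)}\ge f_{(2)}\ge\cdots$ be its positive entries. Grouping their indices dyadically gives
$$\sum_if_{(i)}^2\le\sum_{k\text{ dyadic}}kf_{(k)}^2\le\sum_{k\text{ dyadic}}\frac1k\big(f_{(1)}+\dots+f_{(k)}\big)^2.$$
Since $f$ is monotone, each term on the right is its squared inner product with a window at one end of $N$. The negative entries are handled by the windows at the other end. Hence $\|f\|^2\le\sum_{g\in\mathcal W}\langle f,g\rangle^2$, whichever direction $f$ has. Summing over columns gives $\operatorname{tr}G\le\sum_{g\in\mathcal W}g^TGg\le3\ell\Lambda$.

#### 4.5.2 Proof of Lemma 5

First, $p\gamma^2\ge\operatorname{tr}G^{2\ell}\ge1$. Next, put $g_b=\max_i\|G^be_i\|^2$. Jensen's inequality for the spectral measure of $e_i$ gives $g_b\le\gamma^{2b/\ell}$ for $0\le b\le\ell$.

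Expand the $(i,k)$ entry of the product according to the set of factors that contribute a $W_t$. The empty set gives the mean. Terms from distinct sets are orthogonal, because their product is linear in some $W_t$. A term with $m\ge1$ noise factors has the form
$$e_i^TG^{b_0}W_{t_1}G^{b_1}\cdots W_{t_m}G^{b_m}e_k,\qquad b_0+\dots+b_m=\ell-m.$$
For any fixed $v$,
$$\mathbb E\|G^bW_tv\|^2=\sum_a\mathbb E\big((G^be_a)^TW_tv\big)^2\le p\nu^2g_b\|v\|^2.$$
Integrating out the noise factors from left to right, the second moment of the term is at most
$$p^{m-1}\nu^{2m}g_{b_0}\cdots g_{b_m}\le p^{m-1}\nu^{2m}\gamma^{2-2m/\ell}\le\frac{\gamma^2}p(2p\nu^2)^m.$$
The last step uses $\gamma^{-2/\ell}\le p^{1/\ell}\le2$. Summing over the $\binom\ell m$ terms for each $m\ge1$ proves the claim.

## 5 Discussion

We have determined, up to logarithmic factors, how accurately individuals can be ordered when nothing is known about the items except that each is monotone. The optimal rate is attainable in polynomial time. Knowing the directions improves it by more than logarithmic factors only when most items receive no response.

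Several questions remain.

- Like the results of [7, 10, 11], Theorem 1 uses Poisson sampling, under which an entry can be observed more than once. Remark 1 removes this feature for Gaussian noise. We have not removed it for binary votes.
- We have not optimized the logarithmic factors, the constants or the degree of the running time, and we make no claim that the estimator is practical as stated.
- Our scores rely on the noise being at least as large as the entries of $M$. The low-noise regime $\lambda\gg1$ would need a different normalization.
- Ideal points are often modeled in two or more dimensions. Identity (7) is specific to one dimension, and we do not know a substitute for it.
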